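# FCC cosine transforms for non-cubic voxel arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Volumetric data sets seldom have the same number of voxels along each axis, but the cosine transform for the face-centered cubic (FCC) lattice is defined for cubes. We determine all sizes $a\times b\times c$ for which its Chebyshev boundary conditions give distinct real frequencies or, equivalently, a bounded signal extension. This happens exactly if $a=c$ and $b/a$ is an odd integer. If arbitrary constant boundary values may be chosen, the condition becomes $a=c$ and $a\mid b$. For the analogous models of $\mathsf{SU}(N)$ with zero boundary values, such non-cubic sizes exist if and only if $N$ is composite. Those whose side ratios are coprime to $N$ are classified by chains of divisors of $N$.**

## I. Introduction

The shape of a voxel array is usually dictated by the measurement. In tomography, for instance, the number of slices is chosen independently of the resolution within a slice. On the cartesian lattice this causes no difficulty, since the cosine transform is a tensor product and every axis has its own length. The transforms for the hexagonal and FCC lattices are not separable, so their boundary conditions interact. One can therefore ask for which array sizes these transforms exist.

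Within algebraic signal processing theory [2], Püschel and Rötteler constructed a cosine transform for $n\times n$ hexagonal arrays and its fast algorithm [3], [4]. Seifert, Hüper and Uhl did the same for $n\times n\times n$ FCC arrays [1], and Seifert gave a scheme for general weight lattices [5]. Transforms on triangles and simplices appear in [6], [7]. To our knowledge, boxes with unequal sides have not been investigated in this setting.

These transforms are built from multivariate Chebyshev polynomials [8], and our question concerns their common zeros. Sums over the zeros of a polynomial system can be computed by residues, following Aĭzenberg and Tsikh (see [9]) and Gelfond and Khovanskii [10]. Lawton and Tsikh applied such formulas to trigonometric systems with only real zeros [11]. We combine them with three classical tools: Hermite's use of traces to detect non-real zeros, Kronecker's theorem, and Burnside's observation on averages of roots of unity.

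In this paper we find all box sizes for which the FCC model has distinct real frequencies. Section II recalls the algebraic background. Section III introduces the models for $\mathsf{SU}(N)$ and constructs non-cubic examples. Section IV proves the obstructions. For zero boundary values they give a complete classification if $N$ is prime or the side ratios are coprime to $N$. The FCC case $N=4$ is settled without such a restriction in Section V, where we also give a fast algorithm. Section VI discusses examples and the cases left open.

## II. Signal models and signal extensions

In the signal models we consider, both the filter space and the signal space are a finite-dimensional algebra $\mathscr A=\mathbb C[x_1,\dots,x_d]/I$. A polynomial $T_\lambda$ is attached to each lattice point $\lambda$, and those inside the array form a basis of $\mathscr A$. For $\lambda$ outside the array, the class of $T_\lambda$ modulo $I$ expresses that position through the interior ones. This is the *signal extension* [2]. We call it *bounded* if the classes of all $T_\lambda$ form a bounded subset of $\mathscr A$.

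If $I$ has $\dim\mathscr A$ distinct zeros, evaluation at these zeros is an isomorphism, the *Fourier transform* of the model. In that case every polynomial vanishing at the zeros lies in $I$.

Suppose that the variables have positive integer weights $w_j$ and that $I$ is generated by
$$f_j=x_j^{n_j}+\text{terms of lower weight},\qquad j=1,\dots,d .$$
These generators form a Gröbner basis, which has the following standard consequences.

- (G1) The monomials $x^\lambda$ with $0\le\lambda_j<n_j$ are a basis of $\mathscr A$. If the $f_j$ have integer coefficients, they are also a $\mathbb Z$-basis of $\mathbb Z[x]/\langle f_1,\dots,f_d\rangle$.
- (G2) If $h\in I$ has a single monomial of highest weight, that monomial is divisible by some $x_j^{n_j}$.
- (G3) Every $h\in I$ lies in the ideal generated by those $f_j$ whose weight is at most the weight of $h$.

The trace $\operatorname{tr}(h)$ of multiplication by $h$ on $\mathscr A$ is the sum of the values of $h$ at the zeros, counted with multiplicity. By [9, (0.3) and (1.14)], for all large $R$,
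$$\operatorname{tr}(h)=\frac1{(2\pi \mathrm i)^d}\int_{|x_j|=R^{w_j}}h\,\frac{df_1}{f_1}\wedge\dots\wedge\frac{df_d}{f_d}.\tag{1}$$

## III. Generalized Chebyshev polynomials on boxes

Let $N\ge2$ and $u=(u_1,\dots,u_N)$ with $u_1\cdots u_N=1$. We write $u^n=(u_1^n,\dots,u_N^n)$, denote the elementary symmetric polynomials by $e_j$, and put $p_k=\sum_\mu u_\mu^k$ for $k\in\mathbb Z$. Set
$$x_j=e_j(u),\qquad t_j=u_1\cdots u_j,$$
so that $x_0=x_N=t_0=t_N=1$. We identify a point $x\in\mathbb C^{N-1}$ with the multiset $\{u_1,\dots,u_N\}$. Polynomials in $x$ are the same as symmetric Laurent polynomials in $u$.

For $\lambda\in\mathbb N_0^{N-1}$, the Chebyshev polynomial $T_\lambda$ is the average of $t^\lambda$ over all permutations of $u$. If $\lambda$ is $n$ times the $j$th unit vector, then $T_\lambda=e_j(u^n)/\binom Nj$. For $N=4$ this is the FCC model of [1], whose coordinates $(u,v,w)$ and $(x,y,z)$ are our $(t_1,t_2,t_3)$ and $(x_1/4,x_2/6,x_3/4)$.

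*Definition 1.* A *box* is a tuple $\mathbf n=(n_1,\dots,n_{N-1})$ of positive integers, its *sides*. Put $|\mathbf n|=\prod_j n_j$. For a *skew parameter* $\gamma\in\mathbb C^{N-1}$ let
$$f_j=e_j(u^{n_j})-\gamma_j,\qquad I=\langle f_1,\dots,f_{N-1}\rangle,\qquad \mathscr A=\mathbb C[x]/I,$$
and let $Z$ be the set of common zeros. The pair $(\mathbf n,\gamma)$ is *admissible* if $Z$ consists of $|\mathbf n|$ distinct multisets, all of whose entries have modulus one. It is *regular* if, in addition, no zero has a repeated entry. When these words are applied to a box alone, we mean $\gamma=0$.

Modulus one means that $t_j=\mathrm e^{2\pi \mathrm i\theta_j}$ with real frequencies $\theta_j$. We collect the basic properties of these models.

*Proposition 2.*

i.) Give $x_j$ the weight $j(N-j)$. Then $e_j(u^n)$ is $x_j^n$ plus an integer polynomial of lower weight. The $T_\lambda$ with $0\le\lambda_j<n_j$ form a basis of $\mathscr A$.

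ii.) The pair $(\mathbf n,\gamma)$ is admissible if and only if the signal extension is bounded.

iii.) If $(\mathbf n,\gamma)$ is admissible, then $n_j=n_{N-j}$ for all $j$.

iv.) Let $n\geq 1$. If $(n\mathbf n,\gamma)$ is admissible, so is $(\mathbf n,\gamma)$. If $(\mathbf n,\gamma)$ is regular, so is $(n\mathbf n,\gamma)$.

v.) Let $d\mid N$ with $1<d<N$. Suppose that all sides are coprime to $d$ and that $n_j=1$ whenever $d\nmid j$. Then $\mathbf n$ is admissible, or regular, exactly if the box $\mathbf n^*=(n_d,n_{2d},\dots,n_{N-d})$ for $\mathsf{SU}(N/d)$ is.

*Proof.* i.) Give $u_\mu$ the weight $N+1-2\mu$, so that $t_j$ has weight $j(N-j)$. Both in $x^\lambda$ and in the orbit sum of $t^\lambda$, the monomial $t^\lambda$ is the only one of highest weight and has coefficient one. By induction on the weight, the orbit sum is $x^\lambda$ plus an integer polynomial in $x$ of lower weight. The statement on the basis follows from (G1) by triangularity.

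ii.) For an admissible pair, evaluation on $Z$ is an isomorphism and $|T_\lambda|\le1$ on $Z$. Conversely, suppose that the $p_k$, $k\ge1$, are bounded in $\mathscr A$. At any zero,
$$\sum_{k\ge1}p_kX^k=\sum_\mu \frac{u_\mu X}{1-u_\mu X}$$
has no pole in the open unit disc. So all $|u_\mu|\le1$, and equality holds since the product is one.

At a multiple zero there would be a direction $\xi\ne0$ for which the derivative $\partial_\xi$ at that point vanishes on $I$. It would define a linear functional on $\mathscr A$, so $\partial_\xi p_k$ would be bounded. But differentiating $\log\sum_jx_jX^j$ gives
$$\sum_{k\ge1}(-1)^{k-1}\frac{\partial_\xi p_k}{k}X^k=\frac{\sum_{j=1}^{N-1}\xi_jX^j}{\prod_\mu(1+u_\mu X)} .$$
The right side has a pole on the unit circle, so its Taylor coefficients cannot tend to zero.

iii.) On $Z$, the complex conjugate of $f_j$ is $e_{N-j}(u^{n_j})-\overline{\gamma_j}$. This polynomial therefore lies in $I$, and (G2) gives $n_{N-j}\le n_j$. Now exchange $j$ and $N-j$.

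iv.) The zeros for $n\mathbf n$ are the preimages of the zeros for $\mathbf n$ under $u\mapsto u^n$. An ordered tuple $v$ has $n^{N-1}$ preimages of product one. They give at most $n^{N-1}$ multisets, and exactly that many if the entries of $v$ are distinct. Both claims follow.

v.) The equations $x_j=0$ for $d\nmid j$ say that $\prod_\mu(X-u_\mu)=\prod_{\nu=1}^{N/d}(X^d-v_\nu)$ for a multiset $v$ with product $(-1)^{N-N/d}$. For $k$ coprime to $d$, the same relation holds between $u^k$ and $v^k$. Hence $e_{dj}(u^k)=\pm e_j(v^k)$. The equations $e_j(v^{n_{dj}})=0$ are homogeneous, so we may multiply $v$ by a fixed root of unity to make its product one. This gives a bijection of the zero sets, under which modulus one and distinctness of entries correspond. ∎

Alternating the operations iv.) and v.) leads to the following boxes.

*Definition 3.* Let $1=d_0\mid d_1\mid\dots\mid d_r=N$ be a strictly increasing chain of divisors. Let $k_0,\dots,k_{r-1}$ be positive integers, the *multipliers*, with $\gcd(k_i,d_i)=1$. The box with sides
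$$n_j=\prod_{i\,:\,d_i\mid j}k_i$$
is called a *tower*.

For $r=1$ these are the cubes. For $N=6$ the other towers are $n(1,k,1,k,1)$ with $k$ odd and $n(1,1,k,1,1)$ with $3\nmid k$. For $N=8$ the towers are $n(1,k,1,k\ell,1,k,1)$ with $k,\ell$ odd.

*Lemma 4.* Every tower is regular, and in particular admissible.

*Proof.* By Prop. 2, iv.) we may take $k_0=1$. If $r=1$, the only zero is $x=0$, a regular $N$-gon on the unit circle. Otherwise apply Prop. 2, v.) with $d=d_1$. The box $\mathbf n^*$ is the tower with chain $(d_i/d_1)_{i\ge1}$ and multipliers $k_1,\dots,k_{r-1}$, so induction on $r$ applies. ∎

## IV. Obstructions for non-cubic boxes

### A. Averages over the common zeros

Write $E(h)=\operatorname{tr}(h)/|\mathbf n|$ for the average of $h$ over the zeros. To evaluate it, put
$$q_j=\frac{u_{j+1}}{u_j}=\frac{t_{j-1}t_{j+1}}{t_j^2},\qquad \varpi_j=\Big(\min(i,j)-\frac{ij}N\Big)_{i=1}^{N-1}.$$
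For $1\le\ell\le\min(j,N-j)$ one checks that
$$2\varpi_j-\varpi_{j-\ell}-\varpi_{j+\ell}=\big(\max(\ell-|i-j|,0)\big)_{i=1}^{N-1}.\tag{2}$$
Define the *height* of a Laurent monomial by $\operatorname{ht}(t^{-\lambda})=\sum_j\lambda_j\varpi_j$. By (2), the height of $q_j$ is the $j$th unit vector. In particular, a monomial is determined by its height.

Let $G_j(t)=(e_j(u)-\gamma_j)/t_j$, so that $f_j=t_j^{n_j}G_j(t^{n_j})$. Besides the constant $1$, two kinds of monomials occur in $G_j$:

- products of the $q_i$ that contain the factor $q_j$;
- the *skew monomial* $t_j^{-1}$, with coefficient $-\gamma_j$, whose height $\varpi_j$ has only positive coordinates.

We expand $K_{ij}=t_i\,\partial_{t_i}G_j/G_j$ using the geometric series in $1-G_j$ and set
$$J=\det\big(\delta_{ij}+K_{ij}(t^{n_j})\big)_{i,j=1}^{N-1}.$$

*Lemma 5.* For every $(\mathbf n,\gamma)$ and every symmetric Laurent polynomial $h(u)$, the average $E(h)$ is the constant term of $hJ$ as a series in $t$. If $\gamma=0$ and the coefficients of $h$ are algebraic integers, then $E(h)$ is an algebraic integer.

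*Proof.* On the torus $|t_j|=R^{j(N-j)}$ we have $|q_j|=R^{-2}$. Hence $x_j=t_j(1+O(R^{-2}))$, and the series converge uniformly for large $R$. The straight-line homotopy from $t\mapsto x(t)$ to $t\mapsto t$ stays in the region
$$\tfrac12\le|x_j|R^{-j(N-j)}\le2,\qquad j=1,\dots,N-1 .$$
For large $R$ no $f_j$ vanishes there. The integrand of (1) is closed, so we may integrate its pullback over the $t$-torus. This pullback is $|\mathbf n|\,hJ\bigwedge_j dt_j/t_j$. For $\gamma=0$, the series $J$ has integer coefficients. ∎

### B. Divisibility of the sides

The following identity is the main obstruction. It holds whether or not the pair is admissible.

*Lemma 6.* Let $N\ge4$, let $n_1=n_{N-1}=n$, and let $\gamma$ be arbitrary. Suppose that some side is not divisible by $n$, and let $m$ be the smallest such side. Then $E(p_mp_{-m})=0$.

*Proof.* Put $S=\{j:n_j=m\}$, a nonempty subset of $\{2,\dots,N-2\}$.

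*Step 1: the average depends only on $N$ and $S$.* The series $J$ has constant term $1$, and its monomials have nonnegative heights. By Lemma 5, $E(p_mp_{-m})$ is therefore $N$ plus the sum of the coefficients of $Q^m$ in $J$, where $Q=u_\nu/u_\mu$ and $\mu<\nu$. Fix such a $Q$. Its height $\beta$ lies in $\{0,1\}^{N-1}$.

Each contribution to the coefficient of $Q^m$ comes from a factorization $Q^m=\prod_jP_j^{n_j}$. Here $P_j$ is a possibly empty product of nonconstant monomials of $G_j$. Since $j(N-j)\ge N$ for $2\le j\le N-2$, we have
$$2\le j\le N-2\ \text{ and }\ P_j\ne1\quad\Longrightarrow\quad(\operatorname{ht}P_j)_j\ge1.\tag{3}$$
If $n\nmid n_j$ and $j\notin S$, then $n_j>m$, so (3) forces $P_j=1$. Thus $Q^m=A^nB^m$ with $A=\prod_{n\mid n_j}P_j^{n_j/n}$ and $B=\prod_{j\in S}P_j$. Taking heights gives
$$n\operatorname{ht}A=m(\beta-\operatorname{ht}B).\tag{4}$$

First, $B\ne1$. Otherwise $Q^m=A^n$. Choose an index $\rho\ne\mu,\nu$. The difference of the exponents of $u_\nu$ and $u_\rho$ in a monomial is a well-defined integer, and it equals $1$ for $Q$. We would obtain $n\mid m$.

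By (3) and (4), some coordinate of $\operatorname{ht}A$ now vanishes. So $A$ involves no skew monomial, and $\operatorname{ht}A$ is an integer vector.

Next suppose that $B$ involves a skew monomial $t_j^{-1}$. Since $\operatorname{ht}B\le\beta$, we get $j(N-j)\le N$, so $N=4$, $S=\{2\}$ and $B=t_2^{-1}$. Then $\operatorname{ht}B=(\frac12,1,\frac12)$ and $\beta=(1,1,1)$. Equation (4) gives $m/2\in n\mathbb Z$, which is false.

Hence $\beta-\operatorname{ht}B\in\{0,1\}^{N-1}$. As $n\nmid m$, equation (4) forces $A=1$. Only the columns $j\in S$ of the determinant contribute nonconstant terms, and no skew monomial contributes. After replacing $t^m$ by $t$, the coefficient depends only on $N$, $S$ and $Q$.

*Step 2: evaluation.* By Step 1 we may take $\gamma=0$, with $n_j=1$ for $j\in S$ and $n_j=2$ otherwise. Here $n=2$, $m=1$ and $p_1p_{-1}=x_1x_{N-1}$. Reduction modulo $I$ consists of the rules
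$$x_j\to0\quad(j\in S),\qquad x_j^2\to2\sum_{\ell=1}^{\min(j,N-j)}(-1)^{\ell-1}x_{j-\ell}x_{j+\ell}\quad(j\notin S).$$
Attach the vector $\sum_j\lambda_j\varpi_j$ to $x^\lambda$. Replacing $x_j^2$ by $x_{j-\ell}x_{j+\ell}$ lowers it by the vector (2).

Suppose that a basis monomial $x^\lambda$ occurs in the reduced form of $x_1x_{N-1}x^\lambda$. Then vectors (2) with $j\notin S$ add up to $\varpi_1+\varpi_{N-1}=(1,\dots,1)$. They must all have $\ell=1$, so they are unit vectors, and every index $j$ must occur. This contradicts $S\neq\emptyset$. The matrix of multiplication by $x_1x_{N-1}$ thus has zero diagonal, and its trace is zero. ∎

*Proposition 7.* If $(\mathbf n,\gamma)$ is admissible, then $n_1$ divides every side.

*Proof.* By Prop. 2, iii.) we have $n_1=n_{N-1}=:n$, which settles $N\le3$. Let $N\ge4$, suppose the claim fails, and take $m$ as in Lemma 6. On $Z$ we have $p_mp_{-m}=|p_m|^2$. Its average is zero, so $p_m$ vanishes on $Z$ and lies in $I$.

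The weight of $p_m$ is $(N-1)m$. Every $f_j$ with $n\nmid n_j$ has weight at least $2(N-2)m$, which is larger. By (G3), $p_m$ lies in the ideal generated by the $f_j$ with $n\mid n_j$.

These generators are invariant under $u\mapsto(\eta_1u_1,\dots,\eta_Nu_N)$, where $\eta$ runs over the group of tuples of $n$th roots of unity with product one. For a fixed $u\in Z$ we conclude that $\sum_\mu u_\mu^m\eta_\mu^m=0$ for all $\eta$. Since $N\ge3$ and $n\nmid m$, the characters $\eta\mapsto\eta_\mu^m$ are distinct. They are therefore linearly independent, a contradiction. ∎

### C. Classification by roots of unity

Now let $\mathbf n$ be admissible with $\gamma=0$. By (G1), the coordinates $x_j$ of each zero are algebraic integers, and hence so are its entries $u_\mu$. The set $Z$ is stable under Galois conjugation, so all conjugates of the $u_\mu$ have modulus one. By Kronecker's theorem, *all entries of all zeros are roots of unity*. Combined with the integrality in Lemma 5, this yields a partial converse of Lemma 4.

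*Theorem 8.* Let $\mathbf n$ be an admissible box for $\mathsf{SU}(N)$, with $\gamma=0$.

i.) If the integers $n_j/n_1$ are all coprime to $N$, then $\mathbf n$ is a tower.

ii.) If $N$ is prime, then $\mathbf n$ is a cube.

Consequently, a non-cubic admissible box exists if and only if $N$ is composite.

*Proof.* By Prop. 7 and Prop. 2, iv.) we may assume $n_1=1$. Then $p_1=0$ on $Z$.

i.) We use induction on $N$. Let $z_\mu=\exp(\pi\mathrm i(2\mu-N-1)/N)$ and $\omega_n=\mathrm e^{2\pi\mathrm i/n}$. The tuple $z$ has product one, and $z_{\mu+1}=\omega_Nz_\mu$ with indices modulo $N$. Every $z^{n_j}$ is a regular $N$-gon, so $z\in Z$.

Choose a power $L\ge N^2$ of $N$ and an integer $L'$ coprime to $N$ such that all entries of all zeros have order dividing $LL'$. Choose $\kappa$ with $\kappa\equiv1\pmod L$ and $\kappa\equiv0\pmod{L'}$. Let $Y$ be the set of ordered tuples $u$ that represent a zero and satisfy $u^\kappa=z$. Then $z\in Y$. Since the entries of $z$ are distinct, at most one permutation brings a given zero into $Y$.

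For any zero, the entries of $u^\kappa$ are $L$th roots of unity. Therefore
$$\delta(u)=\prod_{\mu=1}^N\ \sum_{i=0}^{L-1}(u_\mu^\kappa/z_\mu)^i$$
equals $L^N$ on $Y$ and vanishes on all other orderings of zeros. For a Laurent monomial $Q$ put
$$\sigma(Q)=\frac1{|\mathbf n|}\sum_{u\in Y}Q(u).$$
Lemma 5, applied to $h(u)=\sum_{\pi\in S_N}(Q\delta)(\pi u)$, shows that $L^N\sigma(Q)$ is an algebraic integer. So is $|\mathbf n|\sigma(Q)$. As $L$ and $|\mathbf n|$ are coprime, $\sigma(Q)$ itself is an algebraic integer.

Taking $Q=1$ and using $0<|Y|\le|\mathbf n|$, we get $|Y|=|\mathbf n|$. Every zero is thus represented in $Y$, and $\sigma(Q)$ is an average of roots of unity. All its conjugates have modulus at most one. If $\sigma(Q)\ne0$, its norm is a nonzero integer, so $|\sigma(Q)|=1$ and all terms of the average agree. Hence *every monomial is either constant on $Y$ or has mean zero on $Y$*.

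Write $\mu\sim\nu$ if $u_\mu/u_\nu$ is constant on $Y$. The constant is then $z_\mu/z_\nu$. Since the equations are homogeneous, the map
$$u\mapsto\omega_N^{-1}(u_2,\dots,u_N,u_1)$$
permutes $Y$. So the equivalence relation $\sim$ is invariant under cyclic shifts, and its classes are the cosets of a subgroup of $\mathbb Z/N\mathbb Z$. Let $d$ be the order of this subgroup. If $d=1$, the mean of $|p_1|^2=\sum_{\mu,\nu}u_\mu/u_\nu$ on $Y$ would be $N$, although $p_1=0$. Thus $d>1$.

It follows that every zero, as a multiset, is invariant under multiplication by $\omega_d$. For $d\nmid j$ this gives $x_j\in I$, and so $n_j=1$ by (G2). If $d=N$, the box is a cube. Otherwise $\mathbf n^*$ is admissible by Prop. 2, v.), and it is a tower by induction. Let $(d_i^*)$ be its chain and $(k_i^*)$ its multipliers. Each $k_i^*$ divides a side and is therefore coprime to $N$. Hence $\mathbf n$ is the tower with chain $1,d,dd_1^*,\dots$ and multipliers $1,k_0^*,k_1^*,\dots$.

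ii.) For prime $N$ all towers are cubes. By i.) it suffices to show that $N$ divides no side.

At $u=(1,\dots,1)$, all $x_j$ and $f_j$ with $0<j<N$ take the value $\binom Nj\equiv0\pmod N$. So $x_j\mapsto0$ defines a homomorphism from $\mathscr B=\mathbb Z[x]/\langle f_1,\dots,f_{N-1}\rangle$ to $\mathbb F_N$. Let $\mathcal O$ be the ring of integers of a cyclotomic field containing all entries of all zeros. By (G1) and admissibility, evaluation embeds $\mathscr B$ into $\mathcal O^Z$, which is integral over it.

The lying-over theorem, applied to the kernel of our homomorphism, gives a zero $u$ and a prime ideal $\mathfrak p$ of $\mathcal O$ containing $N$ and $x_1(u),\dots,x_{N-1}(u)$. Then
$$\prod_\mu(X-u_\mu)\equiv(X-1)^N\pmod{\mathfrak p}.$$
Each $u_\mu$ is a root of unity congruent to $1$ modulo $\mathfrak p$, so its order is a power of $N$.

Write $u_\mu=\omega_{N^r}^{s_\mu}$ with $r\geq1$ and $0\le s_\mu<N^r$. As $p_1(u)=0$, the polynomial $\sum_\mu X^{s_\mu}$ is divisible by the cyclotomic polynomial $\sum_{i=0}^{N-1}X^{iN^{r-1}}$. The quotient has degree less than $N^{r-1}$, so the multiset $u$ is invariant under multiplication by $\omega_N$. It is thus a regular $N$-gon. If $N\mid n_j$, all entries of $u^{n_j}$ would be equal and $f_j(u)\ne0$, a contradiction.

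Finally, if $N$ has a divisor $1<d<N$, the tower with chain $1\mid d\mid N$ and multipliers $1,d+1$ is not a cube. It is admissible by Lemma 4. ∎

## V. The FCC cosine transform for non-cubic arrays

### A. The admissible sizes

For $N=4$ no coprimality assumption is needed, and skew parameters can be included.

*Theorem 9.* Consider the FCC model of size $a\times b\times c$.

i.) It is admissible for some skew parameter if and only if $a=c$ and $a\mid b$.

ii.) It is admissible for $\gamma=0$ if and only if $a=c$ and $b/a$ is an odd integer.

If $a=c$ and $b/a$ is an even integer, one can take $\gamma=(0,4,0)$. This is the boundary condition $T_{a,0,0}=T_{0,0,a}=0$, $T_{0,b,0}=\frac23$.

*Proof.* The conditions $a=c$ and $b=ka$ with $k\in\mathbb N$ are necessary by Prop. 2, iii.) and Prop. 7. Consider the box $(1,k,1)$ with $\gamma_1=\gamma_3=0$. The solutions of $x_1=x_3=0$ are the multisets
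$$u=\{s,s^{-1},-s^{-1},-s\},\qquad x_2=-(s^2+s^{-2}),$$
and they satisfy
$$e_2(u^k)=(-1)^k(s^{2k}+s^{-2k})+2+2(-1)^k.\tag{5}$$
For $\gamma_2=2+2(-1)^k$, the remaining equation is $s^{4k}=-1$. It gives $k$ distinct values of $x_2$. The entries of each zero have modulus one, and they are distinct since $s^4\ne1$. This pair is regular, and by Prop. 2, iv.) it remains so for the box $(a,ka,a)$.

If $k$ is even and $\gamma=0$, then (5) requires $s^{2k}+s^{-2k}=-4$, which is impossible for $|s|=1$. By Prop. 2, iv.), the box $(a,ka,a)$ is not admissible either. ∎

### B. The transform and a fast algorithm

Let $b=ka$ with $k$ odd. The numbers $s=\omega_{8k}^{1+8i}$, $0\le i<k$, satisfy $s^{4k}=-1$ and give $k$ different values of $s^2+s^{-2}$. Solving $u^a=(s,s^{-1},-s^{-1},-s)$ lists each of the $a^2b$ zeros once:
$$(t_1,t_2,t_3)=\big(\omega_{8b}^{1+8i},\ \omega_a^j,\ \omega_{8b}^{-1-8i}\omega_{2a}^{1+2\ell}\big),\qquad 0\le i<b,\quad 0\le j,\ell<a.\tag{6}$$

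*Definition 10.* For odd $b/a$, the FCC cosine transform $\mathsf{DCT}_{a\times b\times a}$ maps an array $(s_\lambda)$ of this size to the values of $\sum_\lambda s_\lambda T_\lambda$ at the points (6).

It is invertible by Prop. 2, i.) and Theorem 9. For $b=a$ it is the transform of [1], up to the order of the outputs.

As is customary for Chebyshev expansions [12], we compute it by an ordinary Fourier transform. At the point (6), a monomial $t^\alpha$ has the value
$$\omega_{8b}^{\alpha_1-\alpha_3}\omega_{2a}^{\alpha_3}\cdot\omega_b^{(\alpha_1-\alpha_3)i}\,\omega_a^{\alpha_2j}\,\omega_a^{\alpha_3\ell}.$$
Each $T_\lambda$ is an average of $24$ monomials. With $\mathsf{DFT}_n=(\omega_n^{ij})_{i,j}$ we obtain
$$\mathsf{DCT}_{a\times b\times a}=(\mathsf{DFT}_b\otimes\mathsf{DFT}_a\otimes\mathsf{DFT}_a)\cdot F,$$
where $F$ has at most $24$ nonzero entries per column. The transform can therefore be computed with $O(a^2b\log 2b)$ operations.

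## VI. Consequences for voxel data and future work

An array with $384$ slices of $128\times128$ voxels has an FCC cosine transform, provided the long axis is assigned to the middle shift. With $256$ slices, real frequencies require a skew parameter. For $128$ slices of $256\times256$ voxels, no assignment of the axes and no skew parameter gives a bounded extension.

The extension can grow exponentially. For the box $(1,2,1)$ with $\gamma=0$, equation (5) gives two simple zeros, with $s^4=-2\pm\sqrt3$. Evaluating $p_{4r}$ there and substituting $u^a$ for $u$ shows that, for the size $a\times2a\times a$,
$$T_{4ar,0,0}\equiv\frac{(-1)^r}{2}\Big((2+\sqrt3)^r+(2-\sqrt3)^r\Big)\pmod I .$$
The corner sample thus reappears along one axis with the factors $-2,7,-26,97,\dots$.

For composite $N\ge6$, we have not classified the admissible boxes in which some ratio $n_j/n_1$ shares a factor with $N$. We expect that they are towers as well. The box $(1,2,1)$ also shows that a non-admissible model can still have a Fourier transform, with non-real frequencies. Determining when this happens, and treating the other simple Lie groups, remain open.
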